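# Uniform Rates of Retractions on Spheres of Any Dimension: the Exponential Map Is Optimal up to Radius arccos(1/3), but Not up to π/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adly, Ngai and Vu prove convergence of a Newton-type method on manifolds for retractions that are bi-Lipschitz, with constants $\rho_1\le\rho_2$, on tangent balls of radius $\varepsilon$. We show that for $\varepsilon\le\arccos(1/3)$ the least possible ratio $\rho_2/\rho_1$ is $\varepsilon/\sin\varepsilon$ on unit spheres of every dimension $m\ge2$, and on the complex, quaternionic and octonionic projective spaces of maximal curvature 1. The same value holds on every nonnegatively curved symmetric space of maximal curvature 1 when $\varepsilon\le2/5$ and $2\varepsilon$ is below the injectivity radius. It is attained by the exponential map. In contrast, each of these spheres carries a corrugated retraction that beats the exponential map before the convexity radius $\pi/2$ is reached.

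*Keywords:* Retraction, uniform rate condition, distortion, expanding map, symmetric space, Newton's method.

## 1. Introduction

Let $\mathcal M$ be a complete Riemannian manifold of dimension $m\ge2$. To solve an inclusion $0\in f(x)+F(x)$ on $\mathcal M$, Adly, Ngai and Vu [1] choose a retraction $R$ and iterate
$$0\in f(x_k)+\mathscr Df(x_k)v_k+F(R_{x_k}v_k),\qquad x_{k+1}=R_{x_k}v_k .$$
Their theorems assume the *uniform rate condition*
$$\rho_1|u-v|\le d(R_xu,R_xv)\le\rho_2|u-v|,\qquad u,v\in T_x\mathcal M,\quad |u|,|v|\le\varepsilon, \tag{1}$$
and their Kantorovich constant contains the factor $(\rho_2/\rho_1)^2$. On the unit sphere $\mathbb S^m$ they obtain $\rho_2/\rho_1=\frac\pi2(1+\varepsilon^2)$ for $\varepsilon\le1$ [1, Example 2.4].

We ask how far this ratio can be lowered by any choice of retraction. Let $\Delta_{\mathcal M}(\varepsilon)$ be the infimum of $\rho_2/\rho_1$ over all retractions satisfying (1) at every point, and put $r_*=\arccos(1/3)=1.2309\ldots$. We prove the following.

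- On $\mathbb S^m$, $\mathbb{CP}^n$, $\mathbb{HP}^n$ and $\mathbb{OP}^2$, scaled to maximal curvature 1, one has $\Delta_{\mathcal M}(\varepsilon)=\varepsilon/\sin\varepsilon$ for $\varepsilon\le r_*$. On $\mathbb S^m$ only the exponential map attains this value (Corollary 4.3).
- The same formula holds on nonnegatively curved symmetric spaces of any rank and maximal curvature 1, if $\varepsilon\le2/5$ and $2\varepsilon<\operatorname{inj}\mathcal M$ (Theorem 4.4). This includes the nonflat Grassmannians and rotation groups.
- For every $m\ge2$, one has $\Delta_{\mathbb S^m}(\varepsilon)<\varepsilon/\sin\varepsilon$ when $\varepsilon\le\pi/2$ is close enough to $\pi/2$ (Theorem 5.1).

The first statement covers the whole range of [1, Example 2.4]. At $\varepsilon=1$, the factor $\pi^2$ obtained there can be replaced by $1/\sin^21\approx1.41$, and by nothing smaller. The statement follows from a bound that needs no upper Lipschitz constant (Theorem 4.1), and for that bound $r_*$ is the best threshold independent of the dimension (Proposition 5.3).

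The closest earlier result is Milnor's theorem [11] that the least distortion of a map from a spherical cap of radius $r$ to the plane is $r/\sin r$. Kloeckner [8] studies maps from higher to lower curvature in all dimensions, and Petrunin [14] treats other spherical domains. In these works the curved domain is prescribed. In (1) the flat domain is prescribed, and its image may have any shape. A bound of Milnor's type, applied to the inverse map on an inscribed geodesic ball, gives $\Delta^2\sin(\varepsilon/\Delta)\ge\varepsilon$, which is accurate only to order $\varepsilon^2$. Theorem 5.1 shows that the two problems have different answers.

Related questions concern the mean-square distortion of small balls, where the exponential map is not optimal [10], and expanding maps into Euclidean balls [4].

Section 2 fixes notation. Section 3 studies closed curves of bounded curvature in a cap. In Section 4 we obtain the lower bounds by placing such curves in suitable totally geodesic slices. Section 5 contains the examples.

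## 2. Notation and background

We use standard comparison geometry [13] and characteristic classes [12].

**Retractions.** A retraction is a smooth map $R:T\mathcal M\to\mathcal M$ with $R_x(0)=x$ and $(dR_x)_0=\mathrm{id}$. Thus (1) forces $\rho_1\le1\le\rho_2$. Suppose that $0\le\sec\le1$ and $2\varepsilon<\min\{\pi,\operatorname{inj}\mathcal M\}$. Then balls of radius $\varepsilon$ are convex, and by Rauch's theorem
$$\exp\ \text{ satisfies (1) with }\ \rho_1=\sin\varepsilon/\varepsilon,\quad\rho_2=1. \tag{2}$$

**Expanding maps.** We write $B_b$ for the open ball of radius $b$ about $0$ in $\mathbb R^m$, and $B(o,r)$ for a geodesic ball. A continuous map $\phi$ is *expanding* if $d(\phi u,\phi v)\ge|u-v|$.

Let $\phi:\bar B_b\to\bar B(o,r)$ be expanding, with $\phi(0)=o$ and $r<\operatorname{inj}\mathcal M$. By invariance of domain, $\phi(B_b)$ is an open subset of $B(o,r)$. Put $n_\phi=|\phi^{-1}|$ on $\phi(\bar B_b)$ and $n_\phi=b$ elsewhere. A path from $o$ that leaves the image must meet $\phi(\partial B_b)$. Hence
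$$n_\phi\text{ is continuous},\qquad n_\phi\le d(o,\cdot),\qquad n_\phi=b\ \text{ on }\partial B(o,r). \tag{3}$$

**Elementary inequalities.** Nonzero vectors satisfy
$$\Big|\frac u{|u|}-\frac v{|v|}\Big|\le\frac{|u-v|}{\sqrt{|u||v|}}. \tag{4}$$
If $V''+V\le0$ on $[-\varphi,\varphi]$ with $\varphi\le\pi/2$, integration against $\sin(\varphi-|\tau|)$ gives
$$V(\varphi)+V(-\varphi)\le2V(0)\cos\varphi. \tag{5}$$
Finally, a closed curve of length less than $2\pi$ in a unit sphere lies in an open hemisphere. The proof in [6] applies in every dimension.

## 3. Curves of bounded curvature in a spherical cap

Fix $0<r\le r_*$ and put $t=\cos r$ and $a=\sin r$. Define $a_0\in(0,a)$ by $\cot a_0=1/a-a/3$. Let $(\theta,\tau)$ be colatitude and longitude about $o\in\mathbb S^2$. The *band* is the set $a_0\le\theta\le r$.

For a closed $C^2$ graph $\theta=\theta(\tau)$, let $k$ be the geodesic curvature with respect to the unit normal $N$ on the side of $o$. With $U=\cot\theta$, we have
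$$U''+U=kW,\qquad W=\Big(1+\frac{U'^2}{1+U^2}\Big)^{3/2},\qquad\langle N,o\rangle=(1+U^2+U'^2)^{-1/2}. \tag{6}$$
We call the graph *admissible* if it lies in the band and $|k|\le1/a$.

The first estimate is the source of the number $1/3$. See [7] for length bounds of a related kind in the plane.

**Proposition 3.1 (length).** *An admissible curve $\gamma$ satisfies $W\le W_0:=(a/(t-t^2))^3$, and its length $L$ satisfies*
$$2\pi a-L\ \ge\ \frac2{1+a^2}\int_\gamma(1+ak)(\cos\theta-t)^2\,ds\ \ge\ 0. \tag{7}$$

*Proof.* Let $T$ be the unit tangent, and let $\xi,\eta,\zeta$ be the components of $\gamma,T,N$ along $o$. Dots denote derivatives in arclength. Since $\dot T=-\gamma+kN$ and $\dot N=-kT$, the derivative of $\xi+a\zeta$ is $(1-ak)\eta$.

At a zero of $\eta$ we have $\xi+a\zeta=\cos\theta+a\sin\theta\ge t+a^2$, because $\tan\theta>a$ on the band. From a point where $\eta>0$, move backward to a zero of $\eta$. From a point where $\eta<0$, move forward to one. In both cases $\xi+a\zeta$ does not increase during the motion. Therefore
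$$\xi+a\zeta\ge t+a^2\quad\text{everywhere}. \tag{8}$$
In particular $\zeta\ge(t-t^2)/a$, and (6) gives $W\le\zeta^{-3}\le W_0$.

Put $\varrho=\arctan a$ and
$$C=\cos\varrho\,\gamma-\sin\varrho\,N,\qquad D=\sin\varrho\,\gamma+\cos\varrho\,N.$$
Then $\dot C=\sigma T$, $\dot D=\beta T$ and $\dot T=-\sigma C-\beta D$, where
$$\sigma=(1+ak)\cos\varrho\ge0,\qquad\beta=\sin\varrho-k\cos\varrho.$$
Let $X=\langle C,o\rangle$ and $Z=\langle D,o\rangle>0$.

For $0\le\alpha\le\varrho$, the vector $\cos\alpha\,\gamma-\sin\alpha\,N$ is orthogonal to $\sin\alpha\,\gamma+\cos\alpha\,N$, whose component along $o$ is positive. So it avoids the poles, and $C$ winds once around them. Integrating the derivative of its longitude gives
$$2\pi=\int\frac{\sigma Z}{1-X^2}\,ds .$$
The periodic function $\arctan(\eta/Z)$ has derivative $-\beta-\sigma XZ/(1-X^2)$. Using $1=\sigma\cos\varrho+\beta\sin\varrho$ and $\xi=X\cos\varrho+Z\sin\varrho$, we obtain
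$$L=\int\frac{\sigma(\cos\varrho-X\xi)}{1-X^2}\,ds.$$
Consequently
$$2\pi a-L=\cos\varrho\int\frac\sigma{1-X^2}\big[\xi^2+a^2\xi-1+a\zeta(1-\xi)\big]\,ds.$$
By (8), the bracket is at least $(\xi-t)(2\xi+t-1)$. This is at least $2(\xi-t)^2$, since $\xi\ge t\ge1/3$. □

For $0<\lambda<a/\varrho$, with $\varrho=\arctan a<a$, put
$$\Lambda(\lambda)=\sup_{0<w\le\varrho/a}\frac{\arcsin\lambda w}{\arcsin w}.$$
Then $\Lambda(\lambda)\ge\lambda$, with equality for $\lambda\le1$, and $\Lambda(\lambda)\to1$ as $\lambda\to1$.

**Proposition 3.2 (contact sets).** *Let $\gamma$ be admissible, and let $K\subset\gamma$ be a closed set such that $|k|=1/a$ on $\gamma\setminus K$.*

*(i) $K$ is nonempty, and $d(q,K)^2\le\frac{10}9r^2<2a^2$ for every $q\in\bar B(o,r)$.*

*(ii) Suppose that $\Psi:K\to\mathbb S^{m-1}$ satisfies $|\Psi p-\Psi q|\le\lambda\,d(p,q)/a$, where $0<\lambda<a/\varrho$, and that $0\in\operatorname{conv}\Psi(K)$. Then $\Lambda(\lambda)L\ge2\pi a$. In particular $\lambda\ge1$.*

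*Proof.* (i) Suppose that a longitude interval of half-length $\varphi\le\pi/2$ misses $K$. On that interval $k$ is constantly $1/a$ or $-1/a$. Set $V=1/a-U$ in the first case and $V=1/a+U$ in the second. By (6), $V''+V\le0$. The values of $V$ lie respectively in
$$\Big[\frac{1-t^2}{3a},\frac{1-t}a\Big]\qquad\text{or}\qquad\Big[\frac{1+t}a,\frac2a\Big].$$
Hence (5) yields $\cos\varphi\ge(1+t)/3\ge4/9$.

So some $p\in K$ has longitude within $\arccos(4/9)$ of that of $q$. As $\exp_o$ is 1-Lipschitz,
$$d(p,q)^2\le\theta_p^2+\theta_q^2-\tfrac89\theta_p\theta_q\le\tfrac{10}9r^2 .$$
The remaining inequality follows from $r/\sin r\le r_*/\sin r_*<4/3$.

(ii) A component of $\gamma\setminus K$ is an arc of a circle of spherical radius $\varrho$. If its endpoints are at distance $\delta$, then $\delta\le2\varrho$, and its length $s$ satisfies
$$s\ge2\sin\varrho\,\arcsin\frac{\sin(\delta/2)}{\sin\varrho}=\int_0^{\delta/2}\frac{2\,dw}{\sqrt{1-a^{-2}\tan^2w}}\ge2a\arcsin\frac\delta{2a}.$$
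The images of the endpoints therefore make an angle of at most $\Lambda(\lambda)s/a$.

Extend $\Psi$ over each component by a shortest arc of constant speed. The resulting loop is $\Lambda(\lambda)/a$-Lipschitz in the arclength of $\gamma$. It lies in no open hemisphere, so $\Lambda(\lambda)L/a\ge2\pi$. The last assertion follows from (7). □

To produce such curves we prescribe their curvature. The idea comes from $L^1$ total variation regularization of a set [3], where the boundary has curvature of fixed absolute value wherever it leaves the boundary of the set.

Let $\kappa$ be a continuous function on the band with
$$|\kappa|\le1/a,\qquad\kappa=1/a\ \text{ at }\theta=a_0,\qquad\kappa=-1/a\ \text{ at }\theta=r. \tag{9}$$
For $U\in C^1(\mathbb R/2\pi\mathbb Z)$, let $\bar U$ be its truncation to $[\cot r,\cot a_0]$, and let $\bar W=\min\{W,W_0\}$. Define $\mathcal TU$ as the periodic solution $V$ of
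$$V''-V=-2\bar U+\kappa(\operatorname{arccot}\bar U,\tau)\,\bar W .$$
The operator $\mathcal T$ is continuous on $C^1$, and its range is bounded in $C^2$ by a constant depending only on $r$.

**Proposition 3.3 (prescribed curvature).** *Every fixed point of $\mathcal T$ defines an admissible curve with $k=\kappa$.*

*Proof.* At a critical point of $U$ we have $\bar W=1$. A maximum with $U>\cot a_0$ would give $U''=U-2\cot a_0+1/a>0$. A minimum with $U<\cot r$ would give $U''=U-2\cot r-1/a<0$. Both are impossible, so $U=\bar U$.

By (6), $k=\kappa\bar W/W$, and the curve is admissible. Proposition 3.1 then gives $\bar W=W$. □

## 4. Lower bounds for the uniform rate condition

In Theorem 4.1, Lemma 4.2 and Corollary 4.3, $\mathcal M$ is one of $\mathbb S^m$, $\mathbb{CP}^n$, $\mathbb{HP}^n$, $\mathbb{OP}^2$, of real dimension $m\ge2$ and maximal curvature 1.

**Theorem 4.1 (expanding maps).** *Let $0<r\le r_*$, and let $\phi:\bar B_b\to\bar B(o,r)$ be expanding with $\phi(0)=o$. Then $b\le\sin r$. If $\mathcal M=\mathbb S^m$ and $b=\sin r$, then $\phi$ maps $\partial B_b$ onto $\partial B(o,r)$, isometrically for their intrinsic metrics.*

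The proof depends on finding a good two-dimensional slice. Call a closed submanifold $\mathcal G$ of the Grassmannian of 2-planes in $T_o\mathcal M$ a *slicing family* if

- each $\Pi\in\mathcal G$ is tangent to a totally geodesic unit 2-sphere;
- the bundle with fibres $\Pi^\perp$ has top Stiefel–Whitney class $w_{m-2}(\Pi^\perp)\ne0$.

On $\mathbb S^m$, the planes containing a given unit vector form a slicing family. Indeed, $\mathcal G=\mathbb{RP}^{m-2}$ and $w(\Pi^\perp)=(1+\alpha)^{-1}$, where $\alpha$ is the class of the tautological line.

In the other cases, $T_o\mathcal M$ is the union of the Hopf lines $\ell$, of real dimension $l=2,4,8$. Each is tangent to a totally geodesic unit sphere [2, Chapter 3]. Let $\mathcal G$ consist of all planes contained in a Hopf line. Then
$$w_{m-2}(\Pi^\perp)=w_{m-l}(\ell^\perp)\,w_{l-2}(\ell\cap\Pi^\perp).$$
The first factor is nonzero on the space of lines, because projecting a fixed unit vector to $\ell^\perp$ gives a section with a single zero, which is transverse. The second factor is nonzero on the Grassmannian of each line, by the spherical case. The product is nonzero by the Leray–Hirsch theorem.

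Now let $\phi$ be as in the theorem, with $b\ge a=\sin r$. Choose $c\in(a_0,b)$ with $c^2+b^2\ge\frac{10}9r^2$. By Proposition 3.2(i), any $c$ close to $b$ will do. Let $\chi$ equal 1 on $[0,c]$ and decrease linearly to $-1$ at $b$. Put
$$\kappa=\chi(n_\phi)/a,\qquad A=\phi(\{c\le|u|\le b\}),\qquad\Psi=\phi^{-1}/|\phi^{-1}|\ \text{ on }A.$$
By (3), $\kappa$ satisfies (9) in every slice. Moreover $|\kappa|=1/a$ off $A$, and $\Psi$ is $1/c$-Lipschitz by (4).

**Lemma 4.2.** *In any slicing family, some slice $\exp_o\Pi$ contains an admissible curve $\gamma$ with $k=\kappa$ and $0\in\operatorname{conv}\Psi(\gamma\cap A)$.*

*Proof.* Let $\mathcal E\to\mathcal G$ be the bundle whose fibre consists of the $C^1$ functions on the unit circle of $\Pi$. The operator $\mathcal T$ does not depend on the origin or orientation of $\tau$, so it acts continuously on $\mathcal E$. Its fixed-point set $\mathcal S$ is compact. For $(\Pi,U)\in\mathcal S$ with curve $\gamma$, Proposition 3.2 applies to $K=\gamma\cap A$.

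Suppose that the lemma fails. Each element of $\mathcal S$ then admits a vector $e$ with $\langle e,\Psi\rangle<0$ on $K$. Since $A$ is compact, the same vector works for nearby elements. A partition of unity, followed by normalization, gives a continuous unit vector $e(\Pi,U)$ with this property. Define
$$Y(\Pi,U)=\exp_o^{-1}\phi\big(b\,e(\Pi,U)\big),$$
and extend $Y$ continuously to $\mathcal E$ by Tietze's theorem.

We claim that $Y(\Pi,U)\in\Pi$ for some $(\Pi,U)\in\mathcal S$. Let $E_j\subset\mathcal E$ be the vector bundle of trigonometric polynomials of degree at most $j$, and let $\mathcal F_j$ be the Fejér operator. Over the total space of $E_j$, consider the section
$$(\Pi,U)\mapsto\big(U-\mathcal F_j\mathcal TU,\ \operatorname{proj}_{\Pi^\perp}Y(\Pi,U)\big)$$
of the pullback of $E_j\oplus\Pi^\perp$. As $\mathcal T$ is bounded, on the boundary of a large disc bundle this section is homotopic to $(U,0)$ through nonvanishing sections. Its relative Euler class modulo 2 is therefore the Thom class of $E_j$ times $w_{m-2}(\Pi^\perp)$. This product is nonzero by the Thom isomorphism, so the section has a zero $(\Pi_j,U_j)$.

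The functions $\mathcal TU_j$ are bounded in $C^2$, so $U_j-\mathcal TU_j\to0$ in $C^1$. A convergent subsequence proves the claim.

For the element just found, $q=\phi(be)$ lies in the slice. Proposition 3.2(i) gives $p\in K$ with $d(p,q)^2\le\frac{10}9r^2$. But $\langle\phi^{-1}p,e\rangle<0$, so
$$d(p,q)^2\ge|\phi^{-1}p-be|^2>c^2+b^2\ge\tfrac{10}9r^2,$$
a contradiction. □

*Proof of Theorem 4.1.* If $b>a$, choose $c\in(a,b)$. The curve of Lemma 4.2 then contradicts Proposition 3.2(ii) with $\lambda=a/c<1$.

Now let $\mathcal M=\mathbb S^m$ and $b=a$. Fix a unit vector $e_0$ and use the planes containing it, with $e_0$ at longitude 0. Let $c_j\uparrow a$. Lemma 4.2 and Proposition 3.2(ii) give curves $U_j$ whose lengths tend to $2\pi a$. Passing to a subsequence, $U_j\to U$ in $C^1$.

By (7), $k_j\to-1/a$ in $L^1_{\rm loc}$ on the open set $\{U>\cot r\}$. By (6), $U$ is strictly concave on each component of that set. A component cannot be the whole circle, and $U'$ would vanish at both of its endpoints. Hence there are no components, and $U\equiv\cot r$.

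If $\exp_o(re_0)$ were outside $\phi(\bar B_a)$, we would have $U_j''\le-1/a$ on a fixed interval about 0 for large $j$. This is incompatible with a constant limit. As $e_0$ is arbitrary, $\partial B(o,r)\subset\phi(\partial B_a)$.

Thus $\phi^{-1}$ is a continuous injection between two round $(m-1)$-spheres of radius $a$, and so it is onto. It does not increase lengths. A 1-Lipschitz surjection between isometric compact metric spaces is an isometry. □

**Corollary 4.3 (rank one).** *For $0<\varepsilon\le r_*$ we have $\Delta_{\mathcal M}(\varepsilon)=\varepsilon/\sin\varepsilon$. On $\mathbb S^m$, a retraction satisfying (1) at $x$ with this ratio equals $\exp_x$ on the ball of radius $\varepsilon$.*

*Proof.* The upper bound is (2). Given (1) at $x$, put $b=\varepsilon\rho_1/\rho_2$ and $\phi(u)=R_x(u/\rho_1)$. This map expands $\bar B_b$ into $\bar B(x,\varepsilon)$, so $b\le\sin\varepsilon$.

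Suppose that equality holds on $\mathbb S^m$. Then $\phi(u)=\exp_x(\varepsilon Qu/b)$ on $\partial B_b$ for some orthogonal map $Q$. Since $\phi$ is $\varepsilon/b$-Lipschitz, it sends each radius to a minimizing geodesic at constant speed. Hence $R_xw=\exp_x(\rho_2Qw)$ for $|w|\le\varepsilon/\rho_2$. Differentiating at 0 gives $\rho_2=1$ and $Q=\mathrm{id}$. □

In higher rank we do not use a slicing family. The upper bound in (1) lets us work in a single slice, at the price of a smaller radius.

**Theorem 4.4 (arbitrary rank).** *Let $\sec_{\mathcal M}\le1$, and let $o$ lie on a complete immersed totally geodesic surface of constant curvature 1. Let $0<\varepsilon\le2/5$ and $2\varepsilon<\operatorname{inj}\mathcal M$. Then (1) at $o$ implies $\rho_2/\rho_1\ge\varepsilon/\sin\varepsilon$.*

*In particular, for such $\varepsilon$, we have $\Delta_{\mathcal M}(\varepsilon)=\varepsilon/\sin\varepsilon$ on every nonnegatively curved symmetric space of maximal curvature 1.*

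*Proof.* A compact irreducible symmetric space contains a totally geodesic surface whose curvature is constant and equal to the maximal sectional curvature [5]. The second assertion therefore follows from the first, from the splitting of the universal cover, and from (2).

Put $r=\varepsilon$, $t=\cos r$, $a=\sin r$ and $\rho=\rho_1/\rho_2$. Suppose that $\rho>a/r$. The map $\phi(u)=R_o(u/\rho_2)$ satisfies
$$\rho|u-v|\le d(\phi u,\phi v)\le|u-v|\qquad\text{on }\bar B_r.$$
Identify the disc of radius $r$ about $o$ in the surface with a cap in $\mathbb S^2$, and let $p\mapsto p^*$ be the half-turn about $o$.

Put $n=|\phi^{-1}|$ on the image of $\phi$ and $n=r$ elsewhere. As in (3), $n$ is continuous, and $\theta\le n\le\theta/\rho$ on the cap. Let $\hat n(p)=\max\{n(p),n(p^*)\}$. Let $A_c$ be the compact set of points $p$ of the cap with $p,p^*\in\phi(\bar B_r)$ and $\hat n(p)\ge c$. On $A_c$, the map
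$$Y(p)=\tfrac12(\phi^{-1}p-\phi^{-1}p^*)$$
is odd and $1/\rho$-Lipschitz.

*Step 1.* We show that on $A_r$,
$$|Y|\ge rh,\qquad\text{where}\quad h=1-\frac{3t-1}{3(1+t)}\cdot\frac{\cos\theta-t}{1-t}\in(0,1]. \tag{10}$$
Fix $p\in A_r$, and write $u=\phi^{-1}p$ and $u^*=\phi^{-1}p^*$. Set
$$\bar u=\tfrac12(u+u^*),\qquad S=\tfrac12(|u|^2+|u^*|^2)-\theta^2,\qquad\delta=1-\theta^2/r^2.$$
Since $\rho r\le\theta\le r$, we have $0\le\delta\le1-\rho^2\le r^2/3$. Also $r^2\delta/2\le S\le r^2\delta$.

For $w\in\bar B_r$, let $d_+,d_-,d_0$ be the distances from $\phi(w)$ to $p,p^*,o$. By Hessian comparison, $V=\cos d(\phi(w),\cdot)$ satisfies $V''+V\le0$ along the geodesic from $p^*$ through $o$ to $p$. So (5) gives $\cos d_++\cos d_-\le2\cos\theta\cos d_0$. The function $\cos\sqrt{\,\cdot\,}$ is convex on $[0,\pi^2]$, and its tangent line at $\theta^2$ yields
$$\tfrac12(d_+^2+d_-^2)-\theta^2\ge2\theta\cot\theta\,(1-\cos d_0)\ge\tfrac78|w|^2.$$
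The last step uses $\theta\cot\theta\ge0.946$, $2(1-\cos d_0)\ge0.986\,d_0^2$ and $\rho^2\ge0.946$, all valid for $r\le2/5$.

As $\phi$ is 1-Lipschitz, the left side is at most $S-2\langle w,\bar u\rangle+|w|^2$. Thus $2\langle w,\bar u\rangle\le S+|w|^2/8$. Take $w$ in the direction of $\bar u$ with $|w|^2=8S\le r^2$, or let $w\to0$ if $S=0$. This gives $|\bar u|^2\le S/8$, so
$$|Y|^2=\theta^2+S-|\bar u|^2\ge r^2\big(1-\tfrac9{16}\delta\big).$$
The tangent line at $r^2$ gives $\cos\theta-t\ge ra\delta/2$. Hence
$$h\le1-\frac{3t-1}{3(1+t)}\,\frac r2\cot\frac r2\;\delta\le1-0.3\,\delta.$$
Since $(1-0.3\,\delta)^2\le1-\frac9{16}\delta$ for $0\le\delta\le0.4$, (10) follows.

*Step 2.* Choose $r'\in(a/\rho,r)$. By compactness, there is $c\in(0.9r,r)$ such that $|Y|\ge r'h$ on $A_c$.

Let $\mu$ be the Möbius dilation that maps the cap onto the concentric cap of radius $r_*$. It preserves longitude and sends $\theta$ to $\theta'$, where
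$$\tan\frac{\theta'}2=\frac{\tan(\theta/2)}{\sqrt2\,\tan(r/2)}.$$
Put $a_*=\sin r_*$. The reciprocal of the conformal factor $J$ of $\mu$ is affine in $\cos\theta$. Evaluating at $\theta=0$ and $\theta=r$ shows that $J=a_*/(ah)\ge1$.

The map $\mu$ multiplies the chord between $p$ and $q$ by $\sqrt{J(p)J(q)}$. By convexity of $\arcsin$, it multiplies their spherical distance by at least that factor. Hence, by (4), $\Psi=Y/|Y|$ satisfies
$$|\Psi p-\Psi q|\le\frac a{\rho r'}\cdot\frac{d(\mu p,\mu q)}{a_*},\qquad p,q\in A_c. \tag{11}$$

*Step 3.* Apply Section 3 in the cap of radius $r_*$, with $\kappa=\chi(\hat n\circ\mu^{-1})/a_*$. Here $\chi=1$ on $[0,c]$, and $\chi$ decreases linearly to $-1$ at $r$. The inner edge of the band has $\theta'<1$, which corresponds to $\theta<0.8r$ and so to $\hat n<0.9r$. Thus (9) holds.

The function $\kappa$ is invariant under the half-turn, so Schauder's theorem gives a $\pi$-periodic fixed point of $\mathcal T$. For its curve $\gamma$, Proposition 3.2 applies to $K=\gamma\cap\mu(A_c)$. This set is nonempty and symmetric, and $\Psi\circ\mu^{-1}$ is odd on it. So 0 lies in the convex hull of its image. As $a/(\rho r')<1$, (11) contradicts Proposition 3.2(ii). □

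## 5. Maps that improve on the exponential

**Theorem 5.1 (corrugated retractions).** *For every $m\ge2$ there are $b>1$ and a retraction on $\mathbb S^m$ that satisfies (1) at every point with*
$$\varepsilon=\pi/2,\qquad\rho_1=2b/\pi,\qquad\rho_2=1.$$
*Consequently $\Delta_{\mathbb S^m}(\varepsilon)<\varepsilon/\sin\varepsilon$ for all $\varepsilon\le\pi/2$ sufficiently close to $\pi/2$.*

In particular, a Euclidean ball of radius greater than 1 expands into the unit hemisphere of the same dimension. The images we construct need not be convex, so we need a lemma to pass from differentials to distances.

**Lemma 5.2.** *Let $0<r\le\pi/2$ and $b_j\to\sin r$. Let $\phi_j:\bar B_{b_j}\to\mathbb S^m\setminus\{-o\}$ be smooth, with $|d\phi_j(w)|\ge|w|$. Suppose that $\phi_j$ embeds $\partial B_{b_j}$ as a hypersurface $\Gamma_j\subset\bar B(o,r)$, and that $\Gamma_j\to\partial B(o,r)$ in $C^1$. Suppose also that the principal curvatures of $\Gamma_j$ are bounded in absolute value by a constant $k_0<1/\sin r$. Then, for large $j$, $\phi_j$ is an expanding map into $\bar B(o,r)$.*

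*Proof.* The map $\phi_j$ is a local diffeomorphism that embeds the boundary. Counting preimages by degree shows that it is an embedding onto the closed domain bounded by $\Gamma_j$. This domain lies in the cap.

The curvature bound and the $C^1$ convergence give tubular neighbourhoods of $\Gamma_j$ of a fixed width $H_0>0$. Decrease $H_0$ so that, for large $j$,
$$\cos H-k_0\sin H\ge1-H/b_j>0\qquad(0\le H\le H_0).$$
Extend $\phi_j^{-1}$ to the outer collar by folding: send the point at normal distance $H$ from $p\in\Gamma_j$ to $(1-H/b_j)\phi_j^{-1}p$. Its differential preserves normal lengths and does not increase tangential lengths, and it keeps these directions orthogonal.

For large $j$, the extended map is thus locally 1-Lipschitz on a neighbourhood of the cap. Any two points of the cap are joined by a minimizing geodesic within it, so the map is 1-Lipschitz there. □

*Proof of Theorem 5.1.* For $x\in\mathbb S^m$, let $\Sigma=\mathbb S^m\cap x^\perp$, with its round metric $g$. All objects below depend smoothly on $x$, and all estimates are uniform in $x$.

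*Step 1.* We find a function $v>0$ and a vector field $X$ on $\Sigma$ such that
$$dv^2+\mathcal L_Xg-v^2g\ge\tfrac3{16}g. \tag{12}$$
We use the Nash–Kuiper corrugation in the form employed in [9]. Let $f_0,\dots,f_m$ be the ambient coordinates, so that $\sum df_i^2=g$ on $\Sigma$. Start from $v=0$ and $X=0$. For each $i$ in turn, replace $(v,X)$ by
$$\Big(v+\frac{\sin\omega f_i}\omega,\quad X-\frac{\sin\omega f_i}\omega\nabla v-\frac{\sin2\omega f_i}{8\omega}\nabla f_i\Big).$$
This adds $\frac12df_i^2+O(1/\omega)$ to $dv^2+\mathcal L_Xg$. Choosing $\omega$ large at each step, we reach $dv^2+\mathcal L_Xg\ge g/4$ with $|v|<1/8$. Adding $1/8$ to $v$ gives (12).

*Step 2.* For small $s\ge0$, embed $\Sigma$ in the hemisphere about $x$ by
$$\gamma_s(\nu)=\cos(sv)\exp^\Sigma_\nu(s^2X)+\sin(sv)\,x.$$
The principal curvatures are $O(s)$. The induced metric is
$$g+s^2(dv^2+\mathcal L_Xg-v^2g)+O(s^4)\ \ge\ b^2g,\qquad b=1+s^2/16.$$
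Let $N_s$ be the unit normal close to $x$. Fix a smooth nonincreasing function $\chi$ with $\chi(h)=1$ for $h\le1/4$ and $\chi(h)=0$ for $h\ge1/2$. For $h\le\pi/2$, define
$$R_x\big((\tfrac\pi2-h)\nu\big)=\cos h\;\gamma_{s\chi(h)}(\nu)+\sin h\;N_{s\chi(h)}(\nu).$$
This agrees with $\exp_x$ when $h\ge1/2$, so $R$ is a retraction.

*Step 3.* Let $0\le h\le1/2$, and put $E=-\sin h\,\gamma+\cos h\,N$. The restriction $Q$ of $dR_x$ to the angular directions takes values in $E^\perp$. Its singular values are $\cos h/(\frac\pi2-h)+O(s)\le0.9$. In the radial direction,
$$\partial_hR_x=\alpha E+P,\qquad\alpha=1-s|\chi'|\,(v+O(s)),\qquad P\perp E,\quad|P|=O(s|\chi'|).$$
For an angular vector $w$ and $y\in\mathbb R$, the Cauchy–Schwarz inequality gives
$$|dR_x(y\partial_h+w)|^2\le(\alpha^2+6|P|^2)y^2+|w|^2.$$
Since $\min v>0$, we have $\alpha^2+6|P|^2\le1$ for small $s$. Hence $R_x$ is 1-Lipschitz on the ball of radius $\pi/2$.

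For $h\ge1/4$, all singular values of $dR_x$ are at least $0.73-O(s)>2b/\pi$. For $0\le h\le1/4$, we have $\alpha=1$ and $P=0$, and the singular values of $Q$ are at least
$$b\,\frac{\cos h-O(s)\sin h}{\pi/2-h}\ge\frac{2b}\pi.$$
Apply Lemma 5.2 to $u\mapsto R_x(\pi u/2b)$, after rotating $x$ to a fixed pole, along any sequence $(s,x)$ with $s\to0$. It shows that the lower bound in (1) holds at all $x$ once $s>0$ is small enough. The last assertion follows because $\pi/(2b)<\pi/2$. □

**Proposition 5.3 (sharpness of $r_*$ in Theorem 4.1).** *If $r_*<r<\pi/2$, there is an expanding map $\phi:\bar B_b\to\bar B(o,r)\subset\mathbb S^2$ with $\phi(0)=o$ and $b>\sin r$.*

*Proof.* Let $t=\cos r<1/3$ and $a=\sin r$, and put $p=a(1-t)$ and $q=a(1+t)$. Let $G\ge0$ be the compactly supported $C^1$ function whose second derivative equals $p,-q,p$ on consecutive intervals of lengths $1/p,2/q,1/p$. Direct integration gives
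$$I:=\int(G'^2-2atG)=\frac23\Big(\frac1p+\frac1q\Big)\frac{1-3t}{1-t^2}>0.$$
After multiplying by a constant slightly below 1 and mollifying, we may assume that $G$ is smooth, $-q<G''<p$, and still $I>0$.

For small $s>0$ and $0\le\lambda\le1$, let $\gamma_\lambda$ be the curve $\theta=r-\lambda s^2G(\tau/s)$, $|\tau|\le\pi$. By (6), its curvature is $t/a+\lambda G''/a^2+O(s^2)$. So $|k|\le k_0$ for a fixed $k_0<1/a$. The length of $\gamma_1$ is
$$2\pi b=2\pi a+s^3I/(2a)+O(s^5)>2\pi a.$$
Parametrize each $\gamma_\lambda$ on $[-\pi,\pi]$ at constant speed, starting from longitude $-\pi$. Let $N_\lambda$ be its inner normal. Then $\partial_\lambda\gamma_\lambda$ and $\partial_\lambda N_\lambda$ are $O(s)$.

Fix $\beta$ with $a<\beta<\min\{r,1/k_0\}$. Choose a smooth nondecreasing function $\zeta$ on $[0,1]$, equal to 0 near 0 and to 1 near 1, and put
$$\Theta(y)=ry+(r-\beta)(1-y)\zeta(y),\qquad H=r-\Theta.$$
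Then $\Theta'\ge\beta$, and $\sin\Theta\ge\sin ry>ay$ for $0<y<1$. Choose $\delta>0$ so that $H=\beta(1-y)$ and $\cos H-k_0\sin H>y$ on $[1-2\delta,1)$. Let $\lambda(y)$ increase smoothly from 0 on $[0,1-2\delta]$ to 1 on $[1-\delta,1]$. Define
$$\phi(by\,e^{i\tau})=\cos H(y)\,\gamma_{\lambda(y)}(\tau)+\sin H(y)\,N_{\lambda(y)}(\tau).$$

We check the singular values of $d\phi$ in three regions.

- For $y\ge1-\delta$, they are $\beta/b$ and $(\cos H-k\sin H)/y\ge1$.
- For $1-2\delta\le y\le1-\delta$, they differ from these expressions by $O(s)$, and both expressions exceed 1 by a fixed amount.
- For $y\le1-2\delta$, they are $\Theta'/b$ and $\sin\Theta/(by)$, which also exceed 1 by a fixed amount as $b\to a$.

Thus $|d\phi(w)|\ge|w|$ for small $s$, and Lemma 5.2 applies. □

## 6. Concluding Remarks

Within the stated ranges of $\varepsilon$, no choice of retraction lowers the factor $(\rho_2/\rho_1)^2$ of [1] below $(\varepsilon/\sin\varepsilon)^2$, whatever the dimension. This is a statement about the constants in the convergence criteria of [1]. It does not determine the actual basin of attraction of Newton's method.

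We have not found the exact radius at which the exponential map stops minimizing $\rho_2/\rho_1$ on $\mathbb S^m$. Our results place it in $[\arccos(1/3),\pi/2)$ for every $m\ge2$. Proposition 5.3 gives sharpness only for Theorem 4.1, and only through dimension two. We do not claim that the radius $2/5$ in Theorem 4.4 is best possible.
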